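# A Short Proof of Improved Bounds on Relaxations of a Parallel Machine Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonpreemptive scheduling of jobs with release dates on identical parallel machines, with the unweighted average completion time as the objective. Phillips, Schulz, Shmoys, Stein and Wein proved that list scheduling in order of the completion times of a preemptive schedule increases this objective by a factor of at most 7/3. We give a much shorter proof, which yields the factor 2. This factor is best possible for that conversion on any number of machines. The same argument lowers their bound for a linear programming relaxation in completion-time variables from 3.75 to 3.

## 1 Introduction

A standard way to approximate a minsum scheduling problem is to solve a relaxation, read off an order of the jobs, and schedule greedily in that order. In this note we simplify the analysis of this method for the problem $P|r_j|\sum C_j$.

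There are $m$ identical machines and a set $\mathcal J=\{1,\dots,n\}$ of jobs. Job $j$ has a processing time $p_j\ge 0$ and may not start before its *release date* $r_j\ge 0$. A machine processes one job at a time, and a job runs on one machine at a time. In a *preemptive* schedule a job may be interrupted and resumed on any machine; in a *nonpreemptive* schedule it may not be interrupted. We write $C_j^S$ for the completion time of job $j$ in a schedule $S$, and $C^S=\sum_j C_j^S$ for the total completion time.

Phillips, Stein and Wein [7] introduced list scheduling in order of the completion times of a preemptive schedule $P$. They showed that the resulting schedule $N$ satisfies $C^N\le(3-\frac1m)C^P$, which is a factor of 2 on one machine. Hall, Schulz, Shmoys and Wein [2] took the order from a linear program instead, and obtained the factor $4-\frac1m$. Phillips, Schulz, Shmoys, Stein and Wein [6] improved these bounds to $\frac73$ and $3.75$. Their proof builds an auxiliary schedule, divides the jobs into three classes, and balances two different estimates.

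Our results concern the same algorithm. We show that

- for every preemptive schedule $P$, list scheduling in order of its completion times gives $C^N\le 2C^P$, and for no $m$ can the constant be reduced;
- for every feasible solution of the linear program used in [6], list scheduling in order of its values gives a schedule of at most 3 times its cost.

These statements imply Theorems 3.5 and 3.10 and Corollary 3.11 of [6].

Neither gives the best known approximation guarantee, and the consequence that the nonpreemptive optimum is at most twice the preemptive optimum is already known. Schulz and Skutella [9] obtained it by assigning jobs to machines at random and bounding expected completion times. Their argument is short and, unlike ours, allows job weights, but it concerns a different algorithm and does not prove the theorem of [6] on list scheduling. Lu, Sitters and Stougie [3] also lose a factor of 2, in comparing an on-line algorithm with one particular preemptive rule. Our proof is deterministic and consists of two counting arguments. For the ratio of the optima alone, one of them is enough, because the nonpreemptive schedule can be written down by a formula.

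The idea is to cut the list into blocks of $m$ jobs, *starting from its end*, and to compare one block at a time. Let $W$ be the total processing time of a block together with all jobs before it. Apart from release dates, the completion times of the block sum to at most $W$ in $N$, and they sum to at least $W$ in $P$.

The second of these inequalities is not new. For the last block it is Lemma 3.2 of [6], and inequalities of this form are used in the classical analysis of preemptive scheduling on uniform machines (see [5]). The treatment of release dates follows [7]. The step that is new, to our knowledge, is to pair it with a blockwise upper bound for list scheduling. We prove everything that the two bounds require.

Section 2 gives the upper bound, which holds for any list. Section 3 applies it to the two relaxations.

## 2 The Algorithm LIST

Figure 1 describes the algorithm analyzed in [6]. Note that it may put a job into a gap between jobs placed earlier.

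> **Algorithm LIST**
>
> *Input:* The jobs, numbered $1,\dots,n$ in list order.
>
> *Output:* A nonpreemptive schedule $N$.
>
> For $j=1,\dots,n$, find the earliest time $t\ge r_j$ at which some machine is free for the next $p_j$ time units, and place job $j$ there. Ties are broken arbitrarily, and placed jobs never move.

*Figure 1: List scheduling with release dates*

Let $r'(j)=\max_{i\le j}r_i$. For $1\le k\le n$, let the *block*
$$\mathcal B_k=\{j\in\mathcal J: k-m<j\le k\}$$
consist of the last $m$ of the jobs $1,\dots,k$, or all of them if $k<m$. The blocks $\mathcal B_n,\mathcal B_{n-m},\mathcal B_{n-2m},\dots$ partition $\mathcal J$.

**Lemma 2.1** *For every list and every $k$, the schedule $N$ produced by* LIST *satisfies*
$$\sum_{j\in\mathcal B_k}C_j^N\;\le\;\sum_{j\in\mathcal B_k}r'(j)+\sum_{j=1}^k p_j .$$

PROOF. The *load* of a machine is the total processing time of the jobs placed on it so far. When job $j$ is about to be placed, any machine of load $\ell$ is free from time $r'(j)+\ell$ onward, so LIST starts $j$ no later than that. This follows by induction on $j$: if $j$ goes to a machine of load $\ell$, then it ends by $r'(j)+\ell+p_j$, and $r'$ is nondecreasing.

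Write $\mathcal B_k=\{h+1,\dots,k\}$. Number the machines so that their loads just before job $h+1$ is placed are $\ell_1\le\dots\le\ell_m$. When job $h+i$ is about to be placed, only $i-1$ jobs have been added since then, so one of the machines $1,\dots,i$ still has load at most $\ell_i$. Hence
$$C^N_{h+i}\le r'(h+i)+\ell_i+p_{h+i}.$$
Sum over $i=1,\dots,k-h$, and use $\ell_1+\dots+\ell_m=p_1+\dots+p_h$. ∎

## 3 Applications

### 3.1 Preemptive and Nonpreemptive Schedules

Let $P$ be any preemptive schedule. Number the jobs so that $C_1^P\le\dots\le C_n^P$, and call this list $L_P$.

**Lemma 3.1** *For every $k$,*
$$\sum_{j=1}^k p_j\;\le\;\sum_{j\in\mathcal B_k}C_j^P .$$

PROOF. At any time $t\ge0$, the number of jobs among $1,\dots,k$ that $P$ is processing is at most the number of unfinished jobs in $\mathcal B_k$. This is clear if all jobs preceding $\mathcal B_k$ are finished. Otherwise $\mathcal B_k$ has $m$ unfinished jobs, and there are only $m$ machines. Now integrate over $t$. ∎

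Add the inequalities of Lemmas 2.1 and 3.1 for $k=n,n-m,n-2m,\dots$. The processing times cancel, and we obtain $C^N\le C^P+\sum_j r'(j)$. Moreover $r'(j)\le C_j^P$, because $P$ has completed jobs $1,\dots,j$ by time $C_j^P$. This proves the main theorem.

**Theorem 3.2** *For any preemptive schedule $P$ of jobs with release dates on identical parallel machines,* LIST *applied to $L_P$ produces a nonpreemptive schedule $N$ with*
$$C^N\;\le\;C^P+\sum_{j=1}^n r'(j)\;\le\;2C^P .$$
*In particular, the optimal nonpreemptive average completion time is at most twice the optimal preemptive one.*

When all release dates are zero, the first inequality is the unweighted case of McNaughton's theorem [4] that preemption does not help.

The last sentence of Theorem 3.2 can also be proved without Section 2, by assigning the jobs cyclically as in the classical rule for $P||\sum C_j$ [1]. Let $q_j=p_j+p_{j-m}+p_{j-2m}+\cdots$, where the sum runs over positive indices, and let $q_j=0$ for $j\le0$. Run job $j$ on machine $j \bmod m$ during the interval
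$$[\,C_j^P+q_{j-m},\;C_j^P+q_j\,].$$
This interval begins no earlier than $r_j$, and no earlier than the end of job $j-m$, so the schedule is feasible. Since $\sum_{j\in\mathcal B_k}q_j=\sum_{j\le k}p_j$, Lemma 3.1 gives $\sum_j q_j\le C^P$. The total completion time is therefore at most $2C^P$.

Finally, the analysis of LIST cannot be improved. The example below consists of $m$ copies of a familiar type of one-machine instance. It concerns this conversion only, and does not show that the ratio of the two optima can approach 2.

**Proposition 3.3** *For every $m$ and every $\varepsilon>0$, there are an instance and a preemptive schedule $P$ for which* LIST *applied to $L_P$ gives $C^N>(2-\varepsilon)C^P$.*

PROOF. Let $s\ge2$ be an integer and let $T=s^2$. Take $m$ *long* jobs of length $T$ released at time $0$, $m$ *early* unit jobs released at $T-1$, and $sm$ *late* unit jobs released at $T+1$. In $P$, each machine runs a long job, interrupts it for an early job during $[T-1,T]$, completes it at $T+1$, and then runs $s$ late jobs. Thus $C^P\le(s+2)m(T+s+1)$.

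LIST first places one early job on each machine during $[T-1,T]$. No long job fits before these, so the long jobs occupy all machines during $[T,2T]$. Every late job then ends after $2T$, and so $C^N\ge 2Tsm$. The ratio of the two bounds tends to 2 as $s\to\infty$. ∎

### 3.2 Bounding a Linear Programming Relaxation

Write $p(\mathcal A)=\sum_{j\in\mathcal A}p_j$. The linear program LPC of [2, 6] is
$$\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{j\in\mathcal J}C_j\\[2mm]
\text{subject to} & \displaystyle\sum_{j\in\mathcal A}p_jC_j\ \ge\ \frac1{2m}\Big(p(\mathcal A)^2+\sum_{j\in\mathcal A}p_j^2\Big) & \text{for all }\mathcal A\subseteq\mathcal J,\\[2mm]
& C_j\ \ge\ r_j+p_j & \text{for all } j\in\mathcal J.
\end{array}$$
The completion times of every nonpreemptive schedule are feasible for LPC, and LPC can be solved in polynomial time [2, 8]. These two facts are used only in Corollary 3.6.

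Let $\overline C_1\le\dots\le\overline C_n$ be a feasible solution, after renumbering the jobs, and call this list $L_{LP}$. We need only a replacement for Lemma 3.1.

**Lemma 3.4** *For every $k$,*
$$\sum_{j=1}^k p_j\;\le\;2\sum_{j\in\mathcal B_k}\overline C_j .$$

PROOF. If $k\le m$, this follows from $p_j\le\overline C_j$. Otherwise let $t=\overline C_{k-m+1}$ and $e_j=\max\{\overline C_j-t,0\}$. The right-hand side then equals $2mt+2\sum_{j\le k}e_j$.

Let $\mathcal A=\{j\le k: p_j\le 2t\}$. A job $j\le k$ outside $\mathcal A$ has $e_j\ge p_j-t\ge p_j/2$. It therefore suffices to show that
$$p(\mathcal A)\le 2mt+2\sum_{j\in\mathcal A}e_j. \tag{1}$$
We may assume that $p(\mathcal A)>2mt$, so that $p_j\le p(\mathcal A)/m$ for every $j\in\mathcal A$. The constraint for $\mathcal A$ now gives
$$\frac{p(\mathcal A)^2}{2m}\;\le\;\sum_{j\in\mathcal A}p_j(t+e_j)\;\le\;t\,p(\mathcal A)+\frac{p(\mathcal A)}{m}\sum_{j\in\mathcal A}e_j .$$
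Multiplying by $2m/p(\mathcal A)$ yields (1). ∎

As before, we add the inequalities of Lemmas 2.1 and 3.4 for $k=n,n-m,n-2m,\dots$, and obtain $C^N\le 2\sum_j\overline C_j+\sum_j r'(j)$. Since $r_i\le\overline C_i\le\overline C_j$ for $i\le j$, we have $r'(j)\le\overline C_j$, and the next theorem follows.

**Theorem 3.5** *For any feasible solution $\overline C$ of* LPC, LIST *applied to $L_{LP}$ produces a nonpreemptive schedule $N$ with $C^N\le3\sum_j\overline C_j$.*

Taking $\overline C$ to be optimal gives the following.

**Corollary 3.6** *Solving* LPC *and applying* LIST *is a polynomial-time 3-approximation algorithm for $P|r_j|\sum C_j$. The optimum of any instance is at most 3 times the optimum of* LPC.

## References

[1] R. W. Conway, W. L. Maxwell, and L. W. Miller. *Theory of Scheduling*. Addison-Wesley, 1967.

[2] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22:513–544, 1997.

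[3] X. Lu, R. A. Sitters, and L. Stougie. A class of on-line scheduling algorithms to minimize total completion time. *Operations Research Letters*, 31:232–236, 2003.

[4] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6:1–12, 1959.

[5] M. L. Pinedo. *Scheduling: Theory, Algorithms, and Systems*, Chapter 5. Springer, fifth edition, 2016.

[6] C. A. Phillips, A. S. Schulz, D. B. Shmoys, C. Stein, and J. Wein. Improved bounds on relaxations of a parallel machine scheduling problem. *Journal of Combinatorial Optimization*, 1:413–426, 1998.

[7] C. Phillips, C. Stein, and J. Wein. Minimizing average completion time in the presence of release dates. *Mathematical Programming*, 82:199–223, 1998.

[8] M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.

[9] A. S. Schulz and M. Skutella. Scheduling unrelated machines by randomized rounding. *SIAM Journal on Discrete Mathematics*, 15:450–469, 2002. Preliminary version: Scheduling-LPs bear probabilities, ESA '97, Lecture Notes in Computer Science 1284, pages 416–429.
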